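\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tav}{\theta_{\rm avg}}
\newcommand{\tmo}{\theta_{\rm mon}}
\newcommand{\tal}{\theta_{\rm all}}

\begin{document}

\title{Optimal Tracking of the Mean of a Piecewise Stationary Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise stationary sequence of length $t$ is sampled at time $j$ with probability $j^{-\beta}$. An estimator that knows neither $t$ nor the transition times must keep its relative error below $t^{-b}$, from $t^{\gamma}$ steps after each transition until the next one. Ganesan (2024) showed that a weighted running average does this with failure probability $\exp(-t^{\theta})$ for some $b,\theta>0$. We determine the best $\theta$ for every $b$. For weighted running averages it is $\gamma(\gamma-\beta)-2b$. We construct an explicit single valued recursion that raises it to $\gamma(\gamma-\beta)-(1+\gamma)b$, and prove that this is optimal among all recursions that are monotone in the previous estimate. For estimators with unlimited memory the exponent is $\gamma(\gamma-\beta)-2\gamma b$, and here we also find the exact constant in front of $t^{\theta}$.

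\vspace{0.1in}\noindent\textbf{Key words:} Mean tracking, monotone recursion, pinned running average, optimal deviation exponent.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 62L12, 62L20, 60F10.
\end{abstract}

\section{Introduction}\label{intro}

A player in a multiarmed bandit problem (Auer et al.\ 2002) compares the arms through estimates of their mean rewards. If the means change at unknown times, old rewards have to be forgotten, for example by discounting or by a sliding window (Garivier and Moulines 2011). Fast forgetting shortens the recovery after a change but makes the estimate noisy. Ganesan (2024) studied this conflict for one sparsely sampled arm. He showed that a weighted running average, which stores a single value, recovers after every transition and then stays polynomially close to the mean, outside an event of stretched exponential probability. His theorem does not specify the two exponents and has no converse.

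Other methods choose the amount of forgetting from the data, at the price of more memory. Bifet and Gavald\`a (2007), Mazzetto and Upfal (2023) and Huang and Wang (2025) compare averages over windows of many lengths. Moen (2025) obtains nearly optimal detection delays from a logarithmic grid of windows. Gafni et al.\ (2026) scan over possible transition times and obtain nearly minimax cumulative squared error. These methods store a growing number of statistics, and their guarantees are sharp up to constant or logarithmic factors. For estimation of a \emph{fixed} mean with limited memory, see Berg et al.\ (2024) and Wu et al.\ (2026).

We find the optimal form of Ganesan's theorem for three classes of estimators: weighted running averages, monotone single valued recursions and arbitrary estimators. The three answers are different. Our main construction is a \emph{pinned} running average, which still stores only its current estimate but has strictly better exponents than every weighted running average. A matching lower bound shows that no monotone recursion improves on these exponents. For arbitrary estimators we determine the logarithm of the best failure probability up to a factor $1+o(1)$.

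Several ingredients are classical. The pinned average resembles a particle in a tilted periodic potential (Risken 1989), and each well of the potential acts like a cumulative sum test (Page 1954). Escapes from a well are bounded by the exponential martingale of ruin theory. Our unrestricted estimator is an instance of the method of Lepski (1990), so what is new in that case is the constant and the converse. The lower bounds use changes of measure of the kind familiar from quickest detection (Lai 1998).

Section~\ref{sec_model} contains the model, the pinned average and our two theorems. Their proofs occupy Sections~\ref{sec_one} and~\ref{sec_two}.

\section{Piecewise Stationary Sequence}\label{sec_model}

We work in the model of Ganesan (2024). Fix constants $0<\beta<\gamma<\gamma_0<1$, $0<\mu_0<1$ and $b>0$, and write $\kappa:=\gamma-\beta$. The letters $c,C$ denote positive numbers that depend only on the fixed constants and may change from line to line.

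Independent random variables $X_1,\ldots,X_t\in[0,1]$ are \emph{admissible for the horizon} $t$ if there are deterministic transition times $1=s_1<\cdots<s_M=t$ such that, for $1\le k<M$,
\begin{equation}\label{model}
s_{k+1}-s_k\ge t^{\gamma_0}\quad\text{and}\quad \EE X_j=m(k)\ge\mu_0\ \text{ for } s_k\le j<s_{k+1}.
\end{equation}
The interval $[s_k,s_{k+1})$ is the $k$th epoch. The values we have excluded are degenerate: no sequence is admissible if $\gamma_0=1$, and there is no randomness in the epochs if $\mu_0=1$.

Let $Z_1,Z_2,\ldots$ be Bernoulli variables with $\PP(Z_j=1)=j^{-\beta}$, independent of each other and of $\{X_j\}$. The times $j$ with $Z_j=1$ are the sampling times $T(1)<T(2)<\cdots$. A \emph{tracker} computes an estimate $Y_l$ from the pairs $(T(i),X_{T(i)})$, $i\le l$, and possibly from independent randomness. Like Ganesan's estimator, it may depend on the fixed constants but not on $t$ or on $\{s_k\}$.

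Let $E_{good}$ be the event that at most $4t^{1-\beta}/(1-\beta)$ samples are taken up to time $t$ and that
\begin{equation}\label{track}
|Y_l-m(k)|\le \frac{m(k)}{t^{b}}\quad\text{for all $k,l$ with } s_k+t^{\gamma}\le T(l)<s_{k+1}.
\end{equation}
The \emph{failure probability} of a tracker is
\[p_t:=\sup\PP(E_{good}^c),\]
where the supremum is over all sequences admissible for the horizon $t$. Its decay is governed by the three exponents
\begin{equation}\label{exps}
\tav:=\gamma\kappa-2b\quad<\quad\tmo:=\gamma\kappa-(1+\gamma)b\quad<\quad\tal:=\gamma\kappa-2\gamma b.
\end{equation}

We need the inequalities of Hoeffding and Bernstein; see Chapter~2 of Boucheron et al.\ (2013).

\begin{Lemma}\label{lem}
Let $W_1,\ldots,W_n$ be independent with mean zero, and let $x>0$.\\
$(a)$ If $W_i$ takes values in an interval of length $a_i$, then $\EE e^{\lambda W_i}\le e^{\lambda^2a_i^2/8}$ for all real $\lambda$, and
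\[\PP\Big(\Big|\sum W_i\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{\sum a_i^2}\Big).\]
$(b)$ If $|W_i|\le a$ and $\sum\EE W_i^2\le V$, then
\[\PP\Big(\Big|\sum W_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2ax/3}\Big).\]
\end{Lemma}

Let $E_{samp}$ be the event that every interval $I\subseteq[1,t]$ of at least $t^{\gamma}/4$ integers contains between $1-1/\log t$ and $1+1/\log t$ times its expected number $\sum_{j\in I}j^{-\beta}$ of sampling times. This expected number is at least $t^{\kappa}/4$, so Lemma~\ref{lem}$(b)$ gives
\begin{equation}\label{samp}
\PP(E_{samp}^c)\le\exp\left(-t^{\kappa}/(\log t)^3\right)
\end{equation}
for large $t$. This is negligible in all our bounds, since the exponents in~(\ref{exps}) are smaller than $\kappa$. On $E_{samp}$ the limit on the number of samples in $E_{good}$ is met, and
\begin{equation}\label{index}
l=(1+o(1))\frac{T(l)^{1-\beta}}{1-\beta}\quad\text{uniformly for } t^{\gamma}/4\le T(l)\le t.
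\end{equation}
We write $\PP_\omega$ for the conditional law given a realization $\omega$ of $\{Z_j\}$.

As a benchmark, consider a \emph{weighted running average}
\begin{equation}\label{avg}
Y_l=\alpha_lY_{l-1}+(1-\alpha_l)X_{T(l)},
\end{equation}
where $Y_0$ and the $\alpha_l$ are deterministic numbers in $[0,1]$. Theorem~1 of Ganesan (2024) takes $\alpha_l=1-l^{-\delta}$ with $0<\delta<\kappa/(1-\beta)$ and states that $p_t\le\exp(-t^{\theta})$ for some $b,\theta>0$. The following short version of his argument reaches every $0<\theta<\tav$.

Write $Y_l=\sum_{i\le l}w_iX_{T(i)}$. The weights add up to one and $w_i/w_{i+1}=((i+1)^{\delta}-1)/i^{\delta}\le1$, so $\sum w_i^2\le w_l=l^{-\delta}$. Let $\omega\in E_{samp}$ and let $l$ be as in~(\ref{track}), so that $ct^{\gamma(1-\beta)}\le l\le Ct^{1-\beta}$. The total weight of the earlier epochs is at most $\exp(-t^{\kappa}l^{-\delta}/2)=o(t^{-b})$. By Lemma~\ref{lem}$(a)$, the inequality~(\ref{track}) therefore fails at $l$ with probability at most $2\exp(-ct^{\delta\gamma(1-\beta)-2b})$. It remains to sum over $l$ and take $\delta$ close to $\kappa/(1-\beta)$.

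Part $(c)$ of Theorem~\ref{thm_one} shows that other weights do not help, so we turn to nonlinear recursions. Some regularity is needed for ``single valued'' to be a restriction at all, because a measurable recursion can store the whole history in the remote digits of $Y_l$. We call a tracker \emph{monotone} if $Y_0$ is constant and
\[Y_l=f_l(Y_{l-1},X_{T(l)},U_l),\]
where $f_l$ is measurable and nondecreasing in its first argument, and the $U_l$ are auxiliary variables independent of each other and of everything else. This class contains~(\ref{avg}), as well as its versions with clipped increments or rounded values.

We now define our tracker, assuming $\tmo>0$. The indices $2^i\le l<2^{i+1}$ form the $i$th \emph{stage}. Let $\langle x\rangle$ be the largest integer power of two not exceeding $x$. In stage $i$ we put $u:=2^{(i+1)/(1-\beta)}$ and
\begin{equation}\label{param}
h:=\Big\langle\frac{u^{-b/\gamma}}{\log u}\Big\rangle,\qquad
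\Delta:=\Big\langle\frac{u^{-b}}{\log u}\Big\rangle,\qquad
\tau:=\Big\langle\frac{u^{\kappa}}{(\log u)^2}\Big\rangle,\qquad
L:=\frac{u^{\tmo/\gamma}}{(\log u)^7}.
\end{equation}
Then $h\le\Delta$, and since $\tmo/\gamma=\kappa-b-b/\gamma$,
\begin{equation}\label{balance}
\tau h\Delta\ge L(\log u)^3/8.
\end{equation}
For a power of two $d$, let $\tau_d:=\tau\max(1,\Delta/d)$. Define
\begin{equation}\label{dip}
D_l(y):=\min_{d}\Big\{d+{\rm dist}\big(y,\ d\lfloor l/\tau_d\rfloor+\Delta\mathbb{Z}\big)\Big\},
\end{equation}
where $d$ ranges over the powers of two in $[h,\Delta]$. The function $D_l$ is deterministic and $1$-Lipschitz, and $h\le D_l\le2\Delta$. The \emph{pinned running average} starts from $Y_0:=0$ and is given by
\begin{equation}\label{pin}
Y_l:=Y_{l-1}+\frac{hD}{L}\left(X_{T(l)}-Y_{l-1}-\frac D2\sin\frac{2\pi Y_{l-1}}{h}\right),\qquad D=D_l(Y_{l-1}).
\end{equation}
In the finitely many stages where one of the conditions $\Delta\le1/8$, $\tau\ge8$, $L\ge12$ fails, we set $Y_l:=Y_{l-1}$ instead.

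This tracker is monotone. Indeed, on $[0,1]$ the increment in~(\ref{pin}) is a Lipschitz function of $Y_{l-1}$ whose derivative is at most
\[\frac hL\Big(1+\frac D2\Big)+\frac{hD}{L}\Big(\frac32+\frac{\pi D}{h}\Big)\le\frac1L\]
in absolute value. The sine vanishes at $Y_{l-1}=0$ and at $Y_{l-1}=1$, so monotonicity also shows that $Y_l$ stays in $[0,1]$.

The design has three features.\\
$(1)$ The sine term creates wells at spacing $h$. A well releases the estimate once the error is large compared with $D$.\\
$(2)$ The gain is proportional to $D$. As a result, moving to a worse well has probability $e^{-cL}$ whatever the value of $D$.\\
$(3)$ Wells with small $D$ are sensitive but slow to cross. Formula~(\ref{dip}) confines them to narrow moving zones, which visit every location but do not obstruct the response to a large transition.

\begin{Theorem}\label{thm_one}
$(a)$ If $\tmo>0$, then for all large $t$ the pinned running average satisfies
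\[p_t\le\exp\left(-\frac{t^{\tmo}}{(\log t)^8}\right).\]
$(b)$ If a monotone tracker satisfies $p_t\le\exp(-t^{\theta})$ for some $\theta>0$ and all large $t$, then $\theta\le\tmo$.\\
$(c)$ If the tracker in $(b)$ is a weighted running average, with any weights $\{\alpha_l\}$, then $\theta\le\tav$.
\end{Theorem}

The recursion~(\ref{pin}) is deterministic and continuous, and it uses only $\beta,\gamma,b$ and the index $l$. Our second result identifies what can be gained from unlimited memory.

\begin{Theorem}\label{thm_two}
Let $K_0:=\frac{\mu_0}{2(1-\mu_0)}$.\\
$(a)$ If $\tal>0$, then for every $K<K_0$ there is a tracker with $p_t\le\exp(-Kt^{\tal})$ for all large $t$.\\
$(b)$ If a tracker satisfies $p_t\to0$, then $\tal>0$ and $p_t\ge\exp\left(-(K_0+o(1))t^{\tal}\right)$.
\end{Theorem}

Thus a stretched exponential failure probability is attainable by weighted averages, by monotone trackers and by arbitrary trackers if and only if, respectively,
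\[b<\frac{\gamma(\gamma-\beta)}{2},\qquad b<\frac{\gamma(\gamma-\beta)}{1+\gamma},\qquad b<\frac{\gamma-\beta}{2}.\]
For $\beta=1/10$ and $\gamma=1/2$, these thresholds are $1/10$, $2/15$ and $1/5$.

\section{Proof of Theorem~\ref{thm_one}}\label{sec_one}

The argument has six steps. Step~1 shows that the error of the pinned average can hardly grow within an epoch. Step~2 bounds the time needed to halve the error, and Step~3 deduces part $(a)$. Step~4 sets up a comparison of two horizons, from which Steps~5 and~6 derive parts $(b)$ and $(c)$.

In Steps~1--3 we take $t$ large and fix $\omega\in E_{samp}$. A \emph{run} is the set of indices $l$ in a given stage for which $T(l)$ lies in a given epoch and $T(l)\ge t^{\gamma}/4$. By~(\ref{index}), the stage of any nonempty run has $ct^{\gamma}\le u\le Ct$. Consequently
\begin{equation}\label{Lbig}
L\ge ct^{\tmo}/(\log t)^7.
\end{equation}
In Steps~1 and~2 we consider one run $R$, whose epoch has mean $m$. For $l\in R$ we rewrite~(\ref{pin}) as
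\begin{equation}\label{incr}
Y_l-Y_{l-1}=\frac{hD_l(Y_{l-1})}{L}\big(\xi_l+g_l(Y_{l-1})\big),\qquad
g_l(y):=m-y-\frac{D_l(y)}2\sin\frac{2\pi y}{h}.
\end{equation}
Under $\PP_\omega$, the variables $\xi_l:=X_{T(l)}-m$ are independent and centred, and each takes values in an interval of length one. Since $D_l\le1/4$, we have $|\xi_l+g_l(Y_{l-1})|\le9/8$ and
\begin{equation}\label{small}
|Y_l-Y_{l-1}|\le h/L\le h/12.
\end{equation}

\medskip
\emph{Step 1}: We show that with probability at least $1-2te^{-L/2}$,
\begin{equation}\label{ratchet}
|Y_{l'}-m|\le|Y_l-m|+2h\quad\text{for all } l\le l'\text{ in }R.
\end{equation}
Call $I=[z,z+h/3]$ a \emph{lower barrier} if $z\in\frac{7h}{12}+h\mathbb{Z}$ and $z+h/3\le m$. On such an interval the sine is at most $-1/2$, so $g_l\ge D_l/4$. If $Y_{l-1}\in I$ and $D=D_l(Y_{l-1})$, then Lemma~\ref{lem}$(a)$ gives
\[\EE_\omega\Big[\exp\Big(-\frac{2L}{h}(Y_l-Y_{l-1})\Big)\,\Big|\,X_{T(1)},\ldots,X_{T(l-1)}\Big]
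\le\exp\Big(\frac{(2D)^2}{8}-2D\cdot\frac D4\Big)=1.\]
Hence $\exp(-2LY_l/h)$ is a supermartingale for as long as $Y_l$ remains in $I$. Suppose that at a given index the estimate lies in the top part $[z+h/4,z+h/3]$ of a lower barrier. By optional stopping, the conditional probability that its next exit from this barrier is downwards and occurs within $R$ is at most $e^{-L/2}$. Summing over the starting index, no such exit occurs with probability at least $1-te^{-L/2}$.

Now suppose that $Y_{l'}<\min(Y_l,m)-2h$ for some $l<l'$ in $R$. The open interval between $Y_{l'}$ and $\min(Y_l,m)$ contains a lower barrier, and the estimate crosses it downwards. By~(\ref{small}), its last entry from above before completing the crossing lands in the top part. This produces an exit of the kind just excluded.

The same argument applies to the \emph{upper barriers} $[z,z+h/3]$ with $z\in\frac{h}{12}+h\mathbb{Z}$ and $z\ge m$, on which $g_l\le-D_l/4$. It gives $Y_{l'}\le\max(Y_l,m)+2h$. The two bounds imply~(\ref{ratchet}).

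\medskip
\emph{Step 2}: We show that with probability at least $1-t^2e^{-L/2}$, both~(\ref{ratchet}) and the following statement hold. For every power of two $d\in[h,\Delta]$,
\begin{equation}\label{recover}
|Y_l-m|\le6d\quad\text{for all $l\in R$ with } l\ge\min R+C\tau\big(\log u+(\Delta/d)^2\big).
\end{equation}

Let $d\in[h,1/8]$ be a power of two and let $B\subseteq R$ be a block of $\tau_d/8$ consecutive indices. By~(\ref{balance}) we have $\tau_dd^2\ge\tau\Delta h\ge64L$. Lemma~\ref{lem}$(a)$ then shows that
\begin{equation}\label{noise}
\Big|\sum_{l\in B}\xi_l\Big|\le\frac d4\,\#B
\end{equation}
fails with probability at most $2\exp(-\tau_dd^2/64)\le2e^{-L}$. There are at most $Ct\log t$ pairs $(d,B)$. So with the required probability,~(\ref{ratchet}) and all the inequalities~(\ref{noise}) hold. The rest of this step is deterministic.

We claim that if $l_0\in R$ and $|Y_{l_0}-m|\le8d$, then
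\begin{equation}\label{halve}
|Y_l-m|\le4d\quad\text{for some } l_0\le l\le l_0+2\tau\max(1,\Delta/d)^2,
\end{equation}
provided that this range of indices lies in $R$. By~(\ref{ratchet}), from $l_0$ onwards the estimate stays in $J:=[m-10d,m+10d]\cap[0,1]$.

Call a set $\{l:\lfloor l/\tau_d\rfloor=a\}$ a \emph{slot}. Suppose first that $d<\Delta$. Among any $\Delta/d$ consecutive values of $a$, there is one for which $ad+\Delta\mathbb{Z}$ has a point within distance $d$ of $m$. Throughout the corresponding slot,
\begin{equation}\label{goodslot}
D_l(y)\le2d+|y-m|\quad\text{for all }y.
\end{equation}
If $d\ge\Delta$, then~(\ref{goodslot}) holds in every slot because $D_l\le2\Delta$. In both cases the range in~(\ref{halve}) contains, after $l_0$, a whole slot satisfying~(\ref{goodslot}). Let $B$ consist of the first $\tau_d/8$ indices of this slot.

For $l\in B$ we have $D_l\le12d$ on $J$, so the terms of~(\ref{dip}) with $d'\ge16d$ do not attain the minimum there. If $d'\le8d$, then $\tau_{d'}$ is a multiple of $\tau_d/8$, so $\lfloor l/\tau_{d'}\rfloor$ is constant on $B$. Hence the functions $D_l$, $l\in B$, all coincide on $J$ with a single function $D$.

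We measure progress in the coordinate
\[\Phi(y):=\frac Lh\int_{\min J}^{y}\frac{dz}{D(z)},\qquad y\in J.\]
The minimum in~(\ref{dip}) has at most $C\log u$ terms. Each is $\Delta$-periodic, and its reciprocal has integral at most $C\log u$ over a period. Together with~(\ref{balance}), this gives
\begin{equation}\label{length}
0\le\Phi\le\frac{CL(\log u)^2}{h\Delta}\max(d,\Delta)\le\frac{C\tau\max(d,\Delta)}{\log u}=\frac{C\tau_dd}{\log u}.
\end{equation}
Let $l\in B$ and $y=Y_{l-1}$. By the mean value theorem,
\[\Phi(Y_l)-\Phi(y)=\big(\xi_l+g_l(y)\big)\frac{D(y)}{D(z)}\]
for some $z$ between $y$ and $Y_l$. Since $|D(z)-D(y)|\le|Y_l-y|\le\frac{9h}{8L}D(y)$, the ratio differs from one by at most $2h/L$. Therefore
\begin{equation}\label{phistep}
\big|\Phi(Y_l)-\Phi(Y_{l-1})-\xi_l-g_l(Y_{l-1})\big|\le3h/L\le d/2.
\end{equation}

Suppose that~(\ref{halve}) fails. By~(\ref{small}), the estimate then stays on one side of $[m-4d,m+4d]$ over the whole range. Say it stays below; the other case is symmetric. For $y\le m-4d$ and $l\in B$, the bound~(\ref{goodslot}) gives $g_l(y)\ge(m-y)/2-d\ge d$. Summing~(\ref{phistep}) over $B$ and using~(\ref{noise}), we find that $\Phi$ increases by at least $\frac d4\#B=\tau_dd/32$. For large $t$ this contradicts~(\ref{length}), and so~(\ref{halve}) holds.

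The error at the start of $R$ is at most one. We may therefore apply~(\ref{halve}) successively with $1/8,1/16,\ldots,d$. The waiting times add up to at most $C\tau(\log u+(\Delta/d)^2)$. From then on~(\ref{ratchet}) keeps the error at most $4d+2h\le6d$, which proves~(\ref{recover}).

\medskip
\emph{Step 3}: There are at most $t$ nonempty runs. By~(\ref{Lbig}), the statements~(\ref{ratchet}) and~(\ref{recover}) hold in all of them outside an event of probability $t^3\exp(-ct^{\tmo}/(\log t)^7)$. We assume that they do and verify~(\ref{track}).

Fix an epoch $k$ and put $j:=s_k+t^{\gamma}\in[t^{\gamma},t]$. The interval $[s_k+t^{\gamma}/2,j)$ lies in $[j/2,j]$ and contains at least $ct^{\gamma}j^{-\beta}$ sampling times. By~(\ref{index}), their indices belong to a bounded number of stages, each with $cj\le u\le Cj$. Thus some run $R$ of this epoch has $cj\le u\le Cj$ and contains at least
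\begin{equation}\label{avail}
ct^{\gamma}j^{-\beta}=cj^{\kappa}(t/j)^{\gamma}
\end{equation}
indices with $T(l)<j$.

In the stage of $R$ we have $h\le Ct^{-b}/\log t$ and $\Delta\ge ct^{-b}/\log t$. So there is a power of two $d\in[h,\Delta]$ within a constant factor of $t^{-b}/\log t$. For this $d$, the waiting time in~(\ref{recover}) is at most
\[\frac{Cj^{\kappa}}{\log t}\,(t/j)^{2b}.\]
The condition $\tmo>0$ implies $2b<\gamma$, so this is of smaller order than~(\ref{avail}). Hence the error falls to at most $6d$ before time $j$ and remains so until the end of $R$.

By~(\ref{small}) and~(\ref{ratchet}), each later run of the epoch increases the error by at most three times its own value of $h$. These values decay geometrically with the stage, so their sum is at most $Ct^{-b}/\log t$. From time $j$ to the end of the epoch, the error is therefore at most $Ct^{-b}/\log t\le\mu_0t^{-b}$. This is~(\ref{track}). Averaging over $\omega$ and using~(\ref{samp}) proves part $(a)$.

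\medskip
\emph{Step 4}: The lower bounds use the fact that the same tracker has to serve two very different horizons. Given a large integer $N$, let $t$ be the least positive integer for which
\begin{equation}\label{two}
s:=t-\lceil t^{\gamma_0}\rceil\ \ge\ t^{\gamma}+N^{\gamma}+1.
\end{equation}
Then $s\sim t\sim N^{\gamma}$ as $N\to\infty$. For $x\in[\mu_0,1]$, define two laws under which the $X_j$ are independent Bernoulli variables. Under $\PP^x$ they all have mean $x$. Under $\QQ^x$ they have mean $\mu_0$ for $j<s$ and mean $x$ for $j\ge s$. The first law is admissible for the horizon $N$, with one epoch. The second is admissible for the horizon $t$, with two epochs.

Assume that the hypothesis of part $(b)$ holds. For the rest of this section we redefine
\[h:=N^{-b}\sim t^{-b/\gamma},\qquad\Delta:=t^{-b},\qquad L:=N^{\theta}/2\sim t^{\theta/\gamma}/2.\]
Let $l_-$ be the last index with $T(l)<s$, and let $l_+$ be the first index with $T(l)\ge s+t^{\gamma}$. On $E_{samp}$,
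\begin{equation}\label{window}
s-t^{\gamma}\le T(l_-)<T(l_+)<t\quad\text{and}\quad l_+-l_-\le2t^{\kappa}.
\end{equation}
Take any set of values $x\in[\mu_0,1]$ whose size is polynomial in $t$. Since $p_N\le e^{-2L}$ and $p_t\le\exp(-t^{\theta})$, Markov's inequality and a union bound provide a single $\omega\in E_{samp}$ such that, for each of these $x$,
\begin{align}
\PP^x_\omega\big(|Y_l-x|\le h\text{ for all }l_-\le l\le l_+\big)&\ge1-e^{-L},\label{hold}\\
\QQ^x_\omega\big(|Y_{l_-}-\mu_0|\le\Delta\text{ and }|Y_{l_+}-x|\le\Delta\big)&\ge1-1/t.\label{move}
\end{align}

We also need a change of measure. Let two product laws $P$ and $P'$ differ only in at most $r$ Bernoulli coordinates, which have mean $x\in[\mu_0,(1+\mu_0)/2]$ under $P$ and mean $x'$ under $P'$. By the Cauchy--Schwarz inequality, every event $A$ satisfies
\begin{equation}\label{cs}
P'(A)^2\le P(A)\Big(1+\frac{(x'-x)^2}{x(1-x)}\Big)^{r}\le P(A)\,e^{Cr(x'-x)^2}.
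\end{equation}

\medskip
\emph{Step 5}: We show that a monotone tracker must spend a long time near every value that it passes. Put
\[q:=\mu_0+5\Delta,\qquad x_i:=\mu_0+2\Delta+3ih\quad\text{for integers }0\le i\le\frac{\Delta}{3h},\]
and choose $\omega$ as in Step~4 for these values. Since $h=o(\Delta)$, the intervals $[x_i-h,x_i+h]$ are disjoint subsets of $(\mu_0+\Delta,q-\Delta)$. Let $r:=\lfloor c_1L/\Delta^2\rfloor$, where $c_1>0$ is a small constant.

For $l_-\le l<l_+$, restart the recursion at index $l$ from the value $x_i-h$, using the same subsequent samples and auxiliary variables. Let $A_{i,l}$ be the event that the restarted recursion exceeds $x_i+h$ at some index up to $\min(l+r,l_+)$. Given $\omega$, this event is independent of $Y_l$. If it occurs and $Y_l\ge x_i-h$, then by monotonicity the original recursion also exceeds $x_i+h$. Hence~(\ref{hold}) gives
\[(1-e^{-L})\,\PP^{x_i}_\omega(A_{i,l})\le e^{-L}.\]
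The event $A_{i,l}$ involves at most $r$ samples, all taken at or after time $s$, and $|q-x_i|\le3\Delta$. If $c_1$ is small enough,~(\ref{cs}) yields $\QQ^q_\omega(A_{i,l})\le2e^{-L/4}$. The number of pairs $(i,l)$ is polynomial in $t$. So with positive $\QQ^q_\omega$-probability, the event in~(\ref{move}) occurs with $x=q$ and no $A_{i,l}$ occurs.

Consider such an outcome and fix $i$. We have $Y_{l_-}<x_i-h$ and $Y_{l_+}>x_i+h$. Let $l'$ be the first index after $l_-$ with $Y_{l'}>x_i+h$, and let $l$ be the last index before $l'$ with $Y_l\le x_i-h$. By monotonicity, the recursion restarted at $l$ from $x_i-h$ also exceeds $x_i+h$ at $l'$. Since $A_{i,l}$ does not occur, $l'-l>r$. Thus the estimate lies in $[x_i-h,x_i+h]$ for at least $r$ indices between $l_-$ and $l_+$.

These intervals are disjoint, so summing over $i$ and using~(\ref{window}) gives
\[2t^{\kappa}\ \ge\ \frac{r\Delta}{3h}\ \ge\ \frac{cL}{h\Delta}\ \ge\ c\,t^{(\theta+b)/\gamma+b}.\]
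Letting $N\to\infty$, we obtain $\theta\le\gamma\kappa-(1+\gamma)b$. This proves part $(b)$.

\medskip
\emph{Step 6}: Let the tracker have the form~(\ref{avg}), and choose $\omega$ as in Step~4 for the values $\mu_0$ and $1$. The expectation $\psi(x)$ of $Y_{l_+}$ under $\QQ^x_\omega$ is an affine function of $x$. Since $0\le Y_{l_+}\le1$, the bound~(\ref{move}) gives $\psi(\mu_0)=\mu_0+o(1)$ and $\psi(1)=1-o(1)$. So the slope of $\psi$ tends to one.

Suppose that $\theta>\tav$, which means that $t^{\kappa}h^2=o(L)$. As $\QQ^{\mu_0}=\PP^{\mu_0}$, the bounds~(\ref{window}),~(\ref{hold}) and~(\ref{cs}) imply
\[\QQ^x_\omega(|Y_{l_+}-\mu_0|>h)\le e^{-L/3}\quad\text{for }x=\mu_0\text{ and }x=\mu_0+3h.\]
It follows that $|\psi(\mu_0+3h)-\psi(\mu_0)|\le2h+2e^{-L/3}$. The slope is then at most $2/3+o(1)$, a contradiction. This proves part $(c)$.~\qed

\section{Proof of Theorem~\ref{thm_two}}\label{sec_two}

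Write $\rho:=\kappa-2b$, so that $\tal=\gamma\rho$. Step~1 defines a tracker that selects its window from the data, Step~2 bounds its failure probability, and Step~3 proves the converse.

\medskip
\emph{Step 1}: Assume $\rho>0$, and fix $0<\zeta<1/4$ with $(1-\zeta)^3K_0>K$. Put
\[v_l:=((1-\beta)l)^{1/(1-\beta)},\qquad H_l:=(1-\zeta)^3v_l^{\rho}.\]
Let $A_l(n)$ be the average of the last $n$ samples up to index $l$. Call $n\in\{1,\ldots,l\}$ \emph{acceptable} if
\[|A_l(n)-A_l(r)|\le A_l(n)\sqrt{H_l/r}\quad\text{for all integers $r$ with } v_l^{\kappa}/2\le r\le n.\]
The value $n=1$ is always acceptable. We set $Y_l:=A_l(\hat n)$, where $\hat n$ is the largest acceptable value.

Fix $\omega$, and suppose that the last $n$ samples belong to one epoch with mean $m$. Each of them has variance at most $m(1-m)$. For $r\le n$, both $A_l(r)-m$ and $A_l(r)-A_l(n)$ are linear combinations of the centred samples. In each, the coefficients are at most $1/r$ in absolute value, and their squares add up to $1/r$ and $1/r-1/n$ respectively. If $W$ is either of these variables and $\varepsilon>0$, Lemma~\ref{lem}$(b)$ gives
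\begin{equation}\label{bern}
\PP_\omega(|W|\ge m\varepsilon)\le2\exp\Big(-\frac{r\varepsilon^2m}{2(1-m)+\varepsilon}\Big)
\le2\exp\Big(-\frac{r\varepsilon^2\mu_0}{2(1-\mu_0)+\varepsilon}\Big).
\end{equation}

\medskip
\emph{Step 2}: Let $\omega\in E_{samp}$ and let $k,l$ be as in~(\ref{track}). Put $m:=m(k)$, $j:=T(l)\in[t^{\gamma},t]$ and $n:=\lfloor(1-\zeta)t^{\gamma}j^{-\beta}\rfloor$. All the estimates below are uniform in $\omega$, $l$ and the admissible sequence.

The interval $(j-t^{\gamma},j]$ contains at least $n$ sampling times, so the last $n$ samples belong to the $k$th epoch. By~(\ref{index}) we have $v_l=(1+o(1))j$, and hence $n\ge\max(v_l^{\kappa},t^{\kappa})/2$. Since $\gamma>2b$, we also have
\begin{equation}\label{radius}
\varepsilon_0:=\sqrt{H_l/n}=(1-\zeta+o(1))\sqrt{j^{\gamma-2b}t^{-\gamma}}\le(1-\zeta+o(1))t^{-b}.
\end{equation}
Consider the inequalities
\begin{align}
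|A_l(n)-m|&\le mt^{-b}/\log t,\label{long}\\
|A_l(n)-A_l(r)|&\le m(1-t^{-b})\sqrt{H_l/r}\quad\text{for all }v_l^{\kappa}/2\le r\le n.\label{short}
\end{align}
By~(\ref{bern}), the first fails with probability at most $2\exp(-ct^{\rho}/(\log t)^2)$. This is negligible because $\rho>\tal$. In the second, $H_l/r\le2v_l^{-2b}=o(1)$. So by~(\ref{bern}) and $j\ge t^{\gamma}$, it fails with probability at most
\[2t\exp\big(-(K_0-o(1))H_l\big)\le2t\exp\big(-((1-\zeta)^3K_0-o(1))t^{\gamma\rho}\big).\]

If~(\ref{long}) and~(\ref{short}) hold, then $n$ is acceptable and so $\hat n\ge n$. The acceptability of $\hat n$, applied with $r=n$, gives $|Y_l-A_l(n)|\le\varepsilon_0Y_l$. By~(\ref{radius}) and~(\ref{long}),
\[|Y_l-m|\le\frac{\varepsilon_0}{1-\varepsilon_0}A_l(n)+|A_l(n)-m|\le(1-\zeta+o(1))\,mt^{-b}.\]
For large $t$ this implies~(\ref{track}). A union bound over $l\le t$, together with~(\ref{samp}) and the choice of $\zeta$, proves part $(a)$.

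\medskip
\emph{Step 3}: Consider any tracker with $p_t\to0$, and now let $\zeta>0$ be arbitrary. For large $N$, take $t,s$ and the laws $\PP^x,\QQ^x$ from~(\ref{two}) and the lines following it. Put $q:=\mu_0(1+(1+\zeta)t^{-b})$. Let $A$ be the event that
\[Y_l\ge q(1-t^{-b})\quad\text{for some $l$ with } s+t^{\gamma}\le T(l)<s+(1+\zeta)t^{\gamma}.\]
This time interval contains a sampling time with probability tending to one. Hence $\QQ^q(A)\ge1-p_t-o(1)\to1$. On the other hand, $q(1-t^{-b})>\mu_0(1+N^{-b})$ for large $N$, because $N^{-b}=o(t^{-b})$. Under $\PP^{\mu_0}$ the event $A$ therefore violates~(\ref{track}) for the horizon $N$, and so $\PP^{\mu_0}(A)\le p_N$.

The event $A$ is determined by the tracker's own randomness and the pairs $(Z_j,Z_jX_j)$ with $j<s+(1+\zeta)t^{\gamma}$. On these variables, the relative entropy of $\QQ^q$ with respect to $\PP^{\mu_0}$ is
\begin{align*}
\mathcal{K}&=\Big(q\log\frac q{\mu_0}+(1-q)\log\frac{1-q}{1-\mu_0}\Big)\sum_{s\le j<s+(1+\zeta)t^{\gamma}}j^{-\beta}\\
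&\sim\frac{(q-\mu_0)^2}{2\mu_0(1-\mu_0)}\,(1+\zeta)t^{\kappa}=(1+\zeta)^3K_0t^{\rho}.
\end{align*}
The data processing inequality, applied to the indicator of $A$, gives $\QQ^q(A)\log(1/\PP^{\mu_0}(A))\le\mathcal{K}+\log2$. Since $t\sim N^{\gamma}$, we conclude that
\[\log(1/p_N)\le(1+o(1))\left((1+\zeta)^3K_0N^{\tal}+\log2\right).\]
The left side tends to infinity, which forces $\tal>0$. As $\zeta$ is arbitrary, part $(b)$ follows.~\qed

\end{document}
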